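# On successive piecewise linearization with a local inner solver: nonstationary limits and the weakest kink qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Successive piecewise linearization minimizes a function in abs-normal form through a sequence of piecewise linear models with a proximal term. Griewank, Walther, Fiege, and Bosse proposed to treat these models by their true descent algorithm, which is a local method. We show that this combination can converge to a nonstationary point. For a strongly convex $C^1$ function of one variable, evaluated with two absolute values, it does so from every positive starting point and for all bounded proximal coefficients. We then determine the weakest condition on the first derivatives of the active switching functions that excludes such limits for all objectives. It follows from the linear independence kink qualification, but not from the Mangasarian–Fromovitz one. Alternatively, one may require each step of length $t$ to end at a point that minimizes the model within the radius $ct^p$. For $1<p<2$ and under quadratic overestimation, this yields approximate stationarity at the sharp rate $N^{-(2-p)/2}$ after $N$ steps. For $p=2$ no constant $c$ suffices. Global minimization of the model is NP-hard even when the objective is a convex quadratic.

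**Keywords**

Piecewise linearization, Abs-normal form, Kink qualification, Clarke stationarity, Lower bounds

## 1 Motivation, background, and notation

The gray-box approach of Griewank, Walther, Fiege, and Bosse [10] has two levels. The outer loop replaces the objective by a piecewise linear (PL) model, obtained by algorithmic differentiation, and adds a proximal term. The inner loop applies the *true descent algorithm* to this model. Finite termination of the inner loop is proved in [10] for convex models. For the outer loop the authors refer to Griewank [6, Sect. 5.2], where the step is defined by global minimization of the model.

These two results fit together if all models are convex. However, convexity of the objective does not imply convexity of its models. We ask how far the convergence theory extends beyond convex models, and we find that it fails even if every inner solve terminates at a strict local minimizer.

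### Lessons from a convex example

A common way to join two formulas at a shared zero is to add the positive part of one to the negative part of the other. Consider

$$f(x)=2\max(e^x-1,\,0)+2\min(x,\,0)+e^{-x}. \tag{1}$$

This function is continuously differentiable and strongly convex, and its minimizer is $-\ln 2$. Starting from $x_0=1$ with proximal coefficient $7$, the method of [10] produces the iterates in Tab. 1.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x_k$ | 1 | 0.368 | 0.0601 | $1.77\cdot10^{-3}$ | $1.56\cdot10^{-6}$ | $1.22\cdot10^{-12}$ |
| $f'(x_k)$ | 5.07 | 2.20 | 1.18 | 1.005 | 1.000 | 1.000 |

Table 1: Iterates for example (1), evaluated from formula (7) below

The iterates converge quadratically to a point with derivative one. The two kinks in (1) coincide and cancel, but linearization separates them. Between them the model slopes the wrong way, and the inner loop stops there. Hence the outer loop performs Newton's method for the equation $e^x=1$.

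Artifacts of nonsmooth differentiation are well known, see Kakade and Lee [11] and [10, Sect. 2]. The closest earlier work is that of Bolte and Pauwels [2]. They showed that such artifacts create artificial critical points, and that gradient-type methods avoid these points for almost all initializations and step sizes. In contrast, the limit above attracts a whole half-line, regardless of the bounded proximal coefficients. Tian and So [13] characterize when the subdifferential sum rule is exact for PL functions, which concerns a single point rather than an iteration.

Successive piecewise linearization was developed further in [4], and a solver for local minimizers of PL functions was given in [8]. The linear independence and Mangasarian–Fromovitz kink qualifications (LIKQ and MFKQ) come from [7] and [14]. Our results do not conflict with convergence statements that assume LIKQ or global minimization of the models. The idea of seeking the weakest qualification valid for all objectives goes back to Gould and Tolle [5].

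### Content and organization of the paper

Section 2 analyzes example (1) and shows that the same effect can be produced for any $C^2$ objective with a bounded sublevel set. A remedy must therefore restrict the evaluation program or strengthen the inner solver. Section 3 contains our main result, which identifies exactly the first order restriction on the program that is needed. Section 4 determines how far a stronger inner solver has to search. Section 5 concludes. All statements refer to exact arithmetic.

### Notation and theoretical background

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The norm $\|\cdot\|$ is Euclidean, $\partial$ denotes Clarke's generalized gradient [3], and $x$ is *stationary* if $0\in\partial f(x)$.

A *program* for $f:\mathbb R^n\to\mathbb R$ is a representation

$$z_i=F_i(x,|z_1|,\dots,|z_{i-1}|),\quad 1\le i\le s,\qquad f(x)=F_0(x,|z|),$$

where the $F_i$ have locally Lipschitz derivatives. Let $Z,L$ be the Jacobians of $(F_1,\dots,F_s)$ with respect to $x$ and $|z|$, and let $a,b$ be the corresponding gradients of $F_0$, all taken at $(x,|z(x)|)$. The matrix $L$ is strictly lower triangular. The model $m_x$ at the base point $x$ is defined by

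$$\begin{aligned}\hat z&=z(x)+Z(y-x)+L(|\hat z|-|z(x)|),\\ m_x(y)&=f(x)+a^\top(y-x)+b^\top(|\hat z|-|z(x)|).\end{aligned} \tag{2}$$

By [6, Prop. 1], for $x,y$ in any compact set there is a constant $\gamma$ with

$$|f(y)-m_x(y)|\le\gamma\|y-x\|^2. \tag{3}$$

**Algorithm 1.1** (Outer loop).

*Given $x_0$ and $\bar q>0$, repeat for $k=0,1,\dots$:*

1. *Choose $q_k\in(0,\bar q]$ and set $M_k(y)=m_{x_k}(y)+\frac{q_k}{2}\|y-x_k\|^2$.*
2. *Obtain $x_{k+1}$ by applying the true descent algorithm [10, Algo. 5.6] to $M_k$, starting at $x_k$.*

We need only one property of the inner algorithm. It follows from [10, Thms. 5.4 and 5.7], since the algorithm uses only information along its own path.

**(P)** Let $M_k$ agree on an open set $U$ with $\tilde M$, the sum of a convex PL function and the proximal term. Suppose that the solution of $\dot y\in-\partial\tilde M(y)$, $y(0)=x_k$, and its limit lie in $U$. Then $x_{k+1}$ is the minimizer of $\tilde M$.

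In this situation $x_{k+1}$ is a strict local minimizer of $M_k$.

Our positive results hold for any inner solver with the following specification. A sequence with step lengths $t_k=\|x_{k+1}-x_k\|>0$ is *admissible* if there are $\kappa>0$ and $q_k\in(0,\bar q]$ such that

$$0\in\partial M_k(x_{k+1}),\qquad f(x_{k+1})+\kappa t_k^2\le M_k(x_{k+1})\le f(x_k). \tag{4}$$

The first inequality expresses quadratic overestimation. By (3) it holds whenever $q_k\ge2(\gamma+\kappa)$. Summation gives

$$\kappa\sum_{k<N}t_k^2\le f(x_0)-f(x_N). \tag{5}$$

In particular, $t_k\to0$ if the sequence has a cluster point.

Finally, we use the Newton map $\nu(x)=x-1+e^{-x}$. The tangent of $e^y-1$ at $x$ is $e^x(y-\nu(x))$, and

$$0<\nu(x)<\min(x,\,x^2/2)\ \text{ for }x>0,\qquad \nu(x)\ge x^2/3\ \text{ for }0<x\le1. \tag{6}$$

## 2 Nonstationary limits for convex objectives

We evaluate (1) by the program $z_1=e^x-1$, $z_2=x$, $f=z_1+|z_1|+z_2-|z_2|+e^{-x}$. Both one-sided derivatives at zero equal $1$, and $f''\ge1$ elsewhere. This confirms that $f$ is $C^1$ and strongly convex.

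**Theorem 2.1** (Convex counterexample). *Apply Algorithm 1.1 to this program with any $x_0>0$ and any $q_k\in(0,\bar q]$.*

*(i) Every $x_{k+1}$ is a strict local minimizer of $M_k$, and $x_k$ converges quadratically to $0$, where $f'(0)=1$.*

*(ii) The sequence is admissible if all $q_k\ge f''(x_0)+2\kappa$.*

*(iii) If a $C^2$ function $h$ with $|h'(0)|<1$ is added to $f$, the iterates still converge to the nonstationary point $0$ for all sufficiently small $x_0>0$.*

*Proof.* (i): At a base point $x>0$ the model is

$$m_x(y)=2e^x(y-\nu(x))_+-2y_-+e^{-x}(1+x-y).$$

On $U=(0,\infty)$ the term $-2y_-$ vanishes. Omitting it and adding the proximal term gives a convex function $\tilde M$. Its derivative is negative for $y<\nu(x)$ and equals $f'(x)+q(y-x)$ for $y>\nu(x)$. By (P),

$$x_{k+1}=\max\{\nu(x_k),\ x_k-f'(x_k)/q_k\}\in(0,x_k). \tag{7}$$

Since $f'\ge1$ on $U$, we have $t_k\ge\min(1-e^{-x_k},1/\bar q)$. This forces $x_k\to0$, and eventually $x_{k+1}=\nu(x_k)\le x_k^2/2$.

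(ii): On $[x_{k+1},x_k]$ the model is the tangent of $f$ at $x_k$. Moreover, $f''$ is increasing on $U$. Hence $f(x_{k+1})-m_{x_k}(x_{k+1})\le f''(x_0)t_k^2/2$.

(iii): As $x\searrow0$, the slopes of the model to the left and right of $\nu(x)$ tend to $h'(0)-1<0$ and $h'(0)+1>0$. The slope of the proximal term on $[0,x]$ tends to zero. Therefore $x_{k+1}=\nu(x_k)$ for all small $x_k$. □

Any solver that follows a continuous descent path to a stationary point also returns (7). Furthermore, no additional regularity of the objective can rule out the effect.

**Proposition 2.2** (Invisible constraints). *Let $f$ be $C^2$, let $S=\{x:f(x)\le f(x_0)\}$ be bounded, and let $H$ be an open half-space containing $x_0$. Then $f$ has a program with two absolute values for which every admissible sequence generated from $x_0$ by Algorithm 1.1 remains in $H$.*

*Proof.* After a rigid motion, $H=\{\xi>0\}$, where $\xi$ is the first coordinate of $x$. Choose $c>\max_S\|\nabla f\|$ and put $z_1=\xi e^\xi$ and $z_2=\xi$. Add to $f$ the identically vanishing expression $\frac c2(e^{-\xi}|z_1|-|z_2|)$. For $x\in S\cap H$ and $y\in H$, formula (2) gives

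$$m_x(y)=f(x)+\nabla f(x)^\top(y-x)+c(1+\xi)(y_1-\bar\xi)_-,\qquad\bar\xi=\frac{\xi^2}{1+\xi}\in(0,\xi).$$

With the proximal term this expression is convex and separable, and it is strictly decreasing in $y_1$ for $y_1<\bar\xi$. Thus $y_1\ge\bar\xi$ along the trajectory, and (P) places the next iterate in $H$. Admissibility keeps it in $S$. □

## 3 The weakest kink qualification

Fix a program and a point $x_*$. If $z_i(x_*)\ne0$, we may replace $|z_i|$ by $\pm z_i$ without changing $f(x)$ or $m_x(y)$ for $x,y$ near $x_*$. We therefore assume $z(x_*)=0$, and we call the matrices $(Z,L)$ of this reduced program at $x_*$ its *kink data*.

Let $\zeta(d)$ be the solution of $\zeta=Zd+L|\zeta|$. For $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$ define

$$Y_\sigma=\Sigma(I-L\Sigma)^{-1}Z,\qquad C_\sigma=\{d:Y_\sigma d\ge0\},\qquad g_\sigma=a+Y_\sigma^\top b.$$

The cones $C_\sigma$ cover $\mathbb R^n$, and $|\zeta(d)|=\Sigma\zeta(d)=Y_\sigma d$ on $C_\sigma$. The rows $r_i$ of $Y_\sigma$, regarded as linear functionals, satisfy

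$$r_i=\sigma_i\Big(Z_i+\sum_{l<i}L_{il}r_l\Big), \tag{8}$$

where $Z_i$ is the $i$-th row of $Z$. A cone is *solid* if it has nonempty interior.

**Definition 3.1.** The data $(Z,L)$ satisfy the *solid kink qualification* (SKQ) if $C_\sigma$ is solid for every $\sigma\in\{-1,1\}^s$.

The first part of the next lemma is in the spirit of [2]. The second part is known from [6, 12], and we include its short proof.

**Lemma 3.2** (Limits of model gradients).

*(i) If $x_*$ is a cluster point of an admissible sequence, then $0\in\operatorname{conv}\{g_\sigma:\sigma\in\{-1,1\}^s\}$.*

*(ii) If $C_\sigma$ is solid, then $g_\sigma\in\partial f(x_*)$.*

*Proof.* (i): Pass to a subsequence with $x_k\to x_*$. Since $t_k\to0$, also $x_{k+1}\to x_*$. The gradients of the pieces of $m_x$ are among the vectors $g_\sigma(x)$ formed from the derivatives at $x$, and these depend continuously on $x$. By (4), $q_k(x_k-x_{k+1})\in\operatorname{conv}\{g_\sigma(x_k)\}$. The assertion follows in the limit.

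(ii): Let $d$ be interior to $C_\sigma$, and let $v$ be so small that $d+v\in C_\sigma$. By (3),

$$g_\sigma^\top v=\lim_{\lambda\searrow0}\frac{f(x_*+\lambda d+\lambda v)-f(x_*+\lambda d)}{\lambda}\le f^\circ(x_*;v),$$

where $f^\circ$ is Clarke's directional derivative. By homogeneity the inequality holds for all $v$. □

**Theorem 3.3** (SKQ is necessary and sufficient). *Let $Z\in\mathbb R^{s\times n}$, and let $L\in\mathbb R^{s\times s}$ be strictly lower triangular.*

*(i) Suppose that SKQ holds. If a program has kink data $(Z,L)$ at a cluster point $x_*$ of an admissible sequence, then $x_*$ is stationary.*

*(ii) Suppose that SKQ fails. Then there is a program with analytic $F_i$ and kink data $(Z,L)$ at $0$ whose objective has no stationary point near $0$, and for which the following holds. There is a nonempty open convex cone $U$ such that, for every $\bar q$, Algorithm 1.1 converges quadratically to a nonstationary point from all sufficiently small $x_0\in U$. For some of these $x_0$ the limit is $0$. Every $x_{k+1}$ is a strict local minimizer of $M_k$. The sequence is admissible if all $q_k\ge2(\gamma+\kappa)$, with $\gamma$ taken for the unit ball.*

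*Proof.* Assertion (i) follows from Lemma 3.2. For (ii) we construct a convex valley that leads to the origin and along which the model behaves as in Theorem 2.1. The weights must also be chosen so that all true gradients near the origin lie in an open half-space.

*Step 1: The direction of the valley.* Choose $\sigma$ such that $C_\sigma$ is not solid. Let $j$ be the least index for which $\{r_1\ge0,\dots,r_j\ge0\}$ is not solid. Then

$$C=\{r_1\ge0,\dots,r_{j-1}\ge0\}$$

is solid, $r_j\ne0$, and $r_j\le0$ on $C$. Reverse the sign $\sigma_j$. From now on $r_j\ge0$ on $C$, and $C\cap\{r_j\le0\}$ is not solid.

The functional $r_j$ vanishes on the subspace $K=\{r_1=\dots=r_{j-1}=0\}$, but not on all of $C$. Hence the pointed cone $C\cap K^\perp$ has an extreme ray spanned by a vector $\rho$ with $r_j(\rho)=1$. Put

$$\mathcal I=\{i<j:r_i(\rho)=0\},\qquad\mathcal J=\{i<j:r_i(\rho)>0\}.$$

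Because the ray is extreme,

$$V=\{y:r_i(y)=0\text{ for all }i\in\mathcal I\}=K\oplus\mathbb R\rho.$$

We use the orthogonal decomposition $y=y_K+T(y)\rho+y_\perp$ with $y_K\in K$ and $y_\perp\in V^\perp$. We write $D(y)=\|y_\perp\|$ and $\pi y=y-y_\perp$.

*Step 2: The program.* For $i\le j$ let $u_i=\sigma_i\zeta_i$. From $|\zeta_l|=u_l+2(u_l)_-$ and (8) we obtain by induction

$$u_i=r_i+\sum_{l<i}A_{il}(u_l)_- \tag{9}$$

with constants $A_{il}$. Define the switching variables by

$$z_i=Z_ix+\sum_{l<i}L_{il}|z_l|\quad(i\ne j),\qquad z_j=\sigma_j(e^{u_j}-1).$$

Here $z_i=\zeta_i(x)$ for $i<j$, so each $u_i$ is a linear expression in $x$ and $|z_1|,\dots,|z_{i-1}|$. The kink data at $0$ are $(Z,L)$. With positive weights $\eta$ and $\beta_i$ to be chosen below, set

$$f=\sum_{i\in\mathcal I}\big(\eta|u_i|+\beta_i(u_i)_-\big)-\sum_{i\in\mathcal J}\beta_i(u_i)_-+|z_j|. \tag{10}$$

This is linear in $x$ and $|z|$. Consequently, $m_x(y)$ is obtained from (10) by replacing $|z_j|$ with

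$$e^\mu|u_j(y)-\nu(\mu)|,\qquad\mu=u_j(x).$$

To describe the model near the valley, define $v_1,\dots,v_j$ by

$$v_i=r_i+\sum_{l\in\mathcal I,\ l<i}A_{il}(v_l)_-.$$

For $i\in\mathcal I$ the function $v_i$ depends only on $y_\perp$. Solving these equations for the $r_i$ shows that $\sum_{i\in\mathcal I}|v_i|\ge c_0D$ for some $c_0>0$. For $i\in\mathcal J\cup\{j\}$ we have $v_i=r_i(\rho)T+O(D)$. These latter functions are therefore positive on

$$U=\{y:D(y)<\theta T(y)\}$$

if $\theta>0$ is small. Induction in (9) then gives $u_i=v_i$ on $U$ for all $i\le j$.

Let $\Lambda=2\operatorname{Lip}(v_j)+2$, and fix $\eta$ such that

$$\eta c_0-\Lambda\ge\theta\Lambda/\|\rho\|. \tag{11}$$

We choose $\beta_{j-1},\dots,\beta_1$ in this order. Steps 3 and 4 each require only that $\beta_i$ be sufficiently large in terms of the weights already chosen.

*Step 3: Absence of stationary points.* Take $d_0\in\operatorname{int}C$ and put $w=\rho-\varepsilon d_0$. For small $\varepsilon>0$,

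$$r_i(w)>0\quad(i\in\mathcal J),\qquad r_j(w)+\eta\sum_{i\in\mathcal I}r_i(w)>0. \tag{12}$$

In addition, $r_i(w)<0$ for every $i\in\mathcal I$ with $r_i\ne0$.

Let $C_\tau$ be any solid cone. On it, $g_\tau$ is the gradient of (10) with $|z_j|$ replaced by $|u_j|$. We claim that $g_\tau^\top w>0$ for a suitable choice of weights.

If the first $j$ rows of $Y_\tau$ are $r_1,\dots,r_j$, then $u_i=r_i\ge0$ on $C_\tau$ for all $i\le j$, and the claim is (12). Otherwise let $i\le j$ be the first row that differs. By (8), that row is $-r_i\ne0$. We have $i<j$, since $C\cap\{r_j\le0\}$ is not solid. On $C_\tau$, equation (9) gives $u_l=r_l\ge0$ for $l<i$ and $u_i=r_i\le0$. The signs in (10) now yield

$$g_\tau^\top w=\beta_i|r_i(w)|+R_\tau,$$

where $r_i(w)\ne0$ and $R_\tau$ does not depend on $\beta_1,\dots,\beta_i$. This is positive for large $\beta_i$, and there are only finitely many $\tau$.

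The interiors of the solid cones cover $\mathbb R^n$ up to a null set. On the interior of $C_\tau$ we have $\nabla f(x)=g_\tau+O(\|x\|)$. By [3, Thm. 2.5.1], $g^\top w>0$ for all $g\in\partial f(x)$ and all $x$ near $0$. Thus none of these points is stationary.

*Step 4: Convexity in the valley.* Put $W=\sum_{i\in\mathcal I}(\eta|v_i|+\beta_i(v_i)_-)$. We arrange that

$$W+\alpha|v_j-\omega|\ \text{ is convex on }\mathbb R^n\text{ for all }\alpha\in[0,2],\ \omega\in\mathbb R. \tag{13}$$

The argument resembles the usual decomposition of PL functions into differences of convex ones, cf. [9]. For $i\in\mathcal I$ we construct convex functions $h_i$, each equal to $(v_i)_-$ plus a linear combination of the earlier $(v_l)_-$, $l\in\mathcal I$. Given the earlier $h_l$, write $v_i=r_i+\sum_l\lambda_{il}h_l$ and set

$$h_i=(v_i)_-+\sum_l|\lambda_{il}|h_l=\max\Big\{-r_i+\sum_l(|\lambda_{il}|-\lambda_{il})h_l,\ \sum_l|\lambda_{il}|h_l\Big\}.$$

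This is a maximum of convex functions. Writing $v_j=r_j+\sum_l\lambda_{jl}h_l$, we see in the same way that $\alpha|v_j-\omega|+2\sum_l|\lambda_{jl}|h_l$ is convex.

Now expand $W$ as a linear function plus a combination of the $h_i$. The coefficient of $h_i$ is $\beta_i$ plus a quantity that depends only on $\eta$ and the $\beta_l$ with $l>i$. For large $\beta_i$ it is at least $2|\lambda_{ji}|$, which gives (13).

*Step 5: One outer iteration.* Let $x\in U$ with $\|x\|<\delta$, let $q\in(0,\bar q]$, and put $\mu=u_j(x)>0$. On $U$, the model with its proximal term agrees with

$$\tilde M(y)=W(y)+e^\mu|v_j(y)-\nu(\mu)|+\tfrac q2\|y-x\|^2.$$

Choose $\delta\le1$ so small that $e^\mu\le2$, $2\bar qf(x)\le1$, and $\bar q\|x\|\le1$ for all such $x$. Then $\tilde M$ is convex by (13).

Along its descent trajectory from $x$ we have $\frac q2\|y-x\|^2\le\tilde M(y)\le f(x)$. It follows that $q\|y-x\|\le1$ and $q\|\pi y-x\|\le2$. The function $W$ depends only on $y_\perp$, vanishes on $V$, and satisfies $W\ge\eta c_0D$. Hence every $g\in\partial\tilde M(y)$ satisfies

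$$\|\pi g\|\le\Lambda,\qquad g^\top y_\perp\ge\tilde M(y)-\tilde M(\pi y)\ge(\eta c_0-\Lambda)D(y).$$

By (11), at almost every time with $D>0$,

$$\dot D\le-\theta\Lambda/\|\rho\|\le\theta\dot T.$$

Thus $D$ reaches zero in finite time and remains zero. Until then $\theta T-D$ does not decrease, so the trajectory stays in $U$ and arrives in $V$ with $T>0$.

On $V$ the function $\tilde M$ equals, up to a constant,

$$e^\mu|T-\nu(\mu)|+\tfrac q2\|\rho\|^2(T-T(x))^2+\tfrac q2\|y_K-x_K\|^2.$$

For small $\delta$ we have $q\|\rho\|^2|\nu(\mu)-T(x)|\le1$, so the minimizer is

$$x^+=x_K+\nu(\mu)\rho.$$

Within $V$ the coordinate $T$ moves monotonically to $\nu(\mu)>0$. The whole trajectory and its limit therefore lie in $U$, and (P) shows that $x^+$ is the next iterate.

*Step 6: Convergence.* On $U$ we have $\mu=O(T(x))$. After decreasing $\delta$ again, (6) gives $\nu(\mu)\le T(x)/2$. Hence $x^+\in U$, $x^+\ne x$, and $\|x^+\|\le\|x\|$, so Step 5 applies to every iterate.

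For $k\ge1$ we obtain $x_k=(x_0)_K+T_k\rho$ with $T_{k+1}=\nu(T_k)$. The iterates converge quadratically to $(x_0)_K$, which is nonstationary for small $\delta$ by Step 3. The limit is $0$ when $x_0\perp K$. Admissibility follows from (3). □

We now compare SKQ with the known qualifications. For the reduced program, LIKQ [7] means that $Z$ has full row rank. MFKQ [14] means that for every $\sigma$ either $Y_\sigma d>0$ is solvable or $C_\sigma=\{0\}$.

**Corollary 3.4** (Comparison of qualifications).

*(i) SKQ holds under LIKQ, and also whenever $s\le1$. Hence two absolute values are the fewest for which an admissible sequence can have a nonstationary cluster point.*

*(ii) If $L=0$, then SKQ holds if and only if the nonzero rows of $Z$ are linearly independent.*

*(iii) MFKQ at a limit point does not ensure its stationarity.*

*(iv) Let $L=0$ and consider only convex objectives. Then the conclusion of Theorem 3.3 (i) holds for all programs with data $(Z,0)$ if and only if no two nonzero rows of $Z$ are parallel.*

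*Proof.* (i): Under LIKQ each $Y_\sigma$ is surjective. For $s\le1$ each cone is a half-space or the whole space.

(ii): Independence makes every cone solid. Conversely, let $\sum_i\lambda_iZ_i=0$ be a nontrivial relation among nonzero rows, and choose $\sigma_i=\operatorname{sign}\lambda_i$ on its support. Then those rows vanish on $C_\sigma$, so this cone is not solid.

(iii): Take $L=0$ and the rows $(1,0)$, $(0,1)$, $(1,1)$. Six signatures admit strict solutions, and the remaining two have $C_\sigma=\{0\}$. Thus MFKQ holds and SKQ fails.

(iv): For convex $f$ the function $f'(x_*;d)=a^\top d+\sum_ib_i|Z_id|$ is convex. If the kink hyperplanes are distinct, this forces $b_i\ge0$ whenever $Z_i\ne0$. Then $g_\sigma^\top d\le f'(x_*;d)$ for all $\sigma$ and $d$. Hence every $g_\sigma$ is a subgradient, and Lemma 3.2 (i) applies.

Conversely, suppose that $Z_1=\lambda Z_2\ne0$. Use $z_1=\lambda(e^{Z_2x}-1)$ and $z_i=Z_ix$ for $i\ge2$ to evaluate (1) at the argument $Z_2x$. If $x_0$ is a positive multiple of $Z_2^\top$, the iterates stay on that line, and $Z_2x_k$ obeys (7) with $q_k$ replaced by $q_k/\|Z_2\|^2$. Theorem 2.1 gives the assertion. □

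SKQ is weaker than LIKQ even when no $Y_\sigma$ has a zero row. An example is $z=(x_1,\,x_2,\,|x_1|-|x_2|)$, for which all eight cones in $\mathbb R^2$ are solid.

## 4 Minimizing the model on larger neighborhoods

We now allow arbitrary programs and strengthen the inner solver. An admissible sequence has *search radius* $ct^p$ if, for each $k$, the point $x_{k+1}$ minimizes $M_k$ on the ball of radius $ct_k^p$ around $x_{k+1}$.

**Theorem 4.1** (The threshold is quadratic). *Fix $c>0$.*

*(i) Let $1<p<2$ and consider an admissible sequence with search radius $ct^p$. Suppose that (3) holds with one constant $\gamma$ for all $x=x_k$ and $\|y-x_k\|\le2$, as it does for bounded sequences. Then all cluster points are stationary. Moreover, if $f(x_0)-f(x_N)\le\Delta$ and $N$ is sufficiently large, there are $k<N$ and a point $y$ with*

$$\|y-x_{k+1}\|=O(N^{-p/2}),\qquad\operatorname{dist}(0,\partial f(y))=O(N^{-(2-p)/2}).$$

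*The constants depend only on $c,p,\gamma,\bar q,\kappa,\Delta$.*

*(ii) The second estimate is sharp. For $1<p<2$ and every large $N$ there are a program with $n=s=2$ and an admissible sequence with search radius $ct^p$ such that*

$$\operatorname{dist}(0,\partial f(y))\ge\frac1{4c}N^{-(2-p)/2}\quad\text{for all }y\in\mathbb R^2,$$

*where $\gamma,\bar q,\kappa,\Delta$ are absolute constants.*

*(iii) For $p=2$ there are a program for a strongly convex $C^1$ function and an admissible sequence with search radius $ct^2$, generated by Algorithm 1.1, that converges to a nonstationary point.*

*Proof.* (i): We use a standard penalization argument of Ekeland type. Let $t=t_k$ be so small that $r=ct^p\le t\le1$, and put $\Gamma=4\gamma+2\bar q$. For $\|y-x_{k+1}\|\le r$ we have $\|y-x_k\|\le2t$, and therefore

$$f(y)\ge M_k(y)-\Gamma t^2\ge M_k(x_{k+1})-\Gamma t^2\ge f(x_{k+1})-\Gamma t^2.$$

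The function $f(y)+(2\Gamma t^2/r)\|y-x_{k+1}\|$ is thus larger on the boundary of this ball than at its center. At an interior minimizer $y$,

$$\operatorname{dist}(0,\partial f(y))\le2\Gamma t^2/r=(2\Gamma/c)\,t^{2-p}.$$

Stationarity of cluster points follows because $t_k\to0$ and $\partial f$ has a closed graph. The rate follows from (5), which provides an index $k<N$ with $t_k^2\le\Delta/(\kappa N)$.

(ii): Put $t=N^{-1/2}$, $r=ct^p$, and $\varepsilon=t^2/(4r)$. For large $N$ we have $r\le t/4$ and $\varepsilon\le1$. Define

$$f(u,v)=-(8+\varepsilon)tu+\varepsilon v+(v+h(u))_--v_-,\qquad h(u)=\frac{t^2}{2\pi}\Big(1-\sin\frac{2\pi u}{t}\Big),$$

with switching variables $v+h(u)$ and $v$. Since $|h''|\le2\pi$, inequality (3) holds globally with $\gamma=\pi$. Since $h\ge0$, the second component of every generalized gradient is at least $\varepsilon$. This is the stated lower bound.

Take $q_k=8$ and $x_k=(kt,\bar v)$ with $\bar v=(1-\frac1{2\pi})t^2$. Write $(u,v)=x_{k+1}+d$. The linearization of $v+h(u)$ at $x_k$ is then $\hat z=d_2-td_1$, and

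$$M_k(x_{k+1}+d)-M_k(x_{k+1})=\varepsilon\hat z+\hat z_--v_-+4\|d\|^2. \tag{14}$$

Let $\|d\|\le r$. Then $v-\hat z=\bar v+td_1\ge t^2/2$, so that $\hat z_--v_-\ge\min(\hat z_-,t^2/2)$. On the other hand, $\varepsilon\hat z_-\le\hat z_-$ and $\varepsilon\hat z_-\le2\varepsilon r=t^2/2$. Hence (14) is nonnegative, and the sequence has the required search radius.

Finally,

$$M_k(x_{k+1})=f(x_{k+1})+4t^2,\qquad f(x_k)=f(x_{k+1})+(8+\varepsilon)t^2.$$

This proves (4) with $\kappa=4$, and it gives $f(x_0)-f(x_N)\le9$.

(iii): Use $f(\lambda x)$, with $f$ from (1) and $\lambda=3c$, and start at $x_0=1/\lambda$. Theorem 2.1 applies to $\lambda x_k$ and gives an admissible sequence for large constant $q_k$. The point $x_{k+1}$ minimizes $M_k$ on $[0,\infty)$. By (6) and (7), its distance from the end of this interval is

$$x_{k+1}\ge\nu(\lambda x_k)/\lambda\ge\lambda x_k^2/3\ge ct_k^2.\qquad\square$$

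Part (ii) concerns the class of solvers specified by (4) and the search radius. We do not claim that the true descent algorithm generates that sequence.

One could instead insist on global minimization, as in [6]. Convexity of the objective does not make this tractable. The following reduction uses norm maximization over a zonotope, whose hardness is known from [1].

**Proposition 4.2** (Global inner solves). *Computing the global minimum of $M_0$ is NP-hard, even for programs with quadratic $F_i$ that evaluate $f(x)=\frac12\|x+7\cdot\mathbf 1\|^2$, with $x_0=\mathbf 1=(1,\dots,1)$ and an overestimating coefficient $q_0=4$.*

*Proof.* Let $A$ be the oriented vertex-edge incidence matrix of a graph with $n$ edges. The expressions $w_i=(|x_i|^2-x_i^2)/4$ vanish identically, but their models at $\mathbf 1$ are $(y_i)_-$. Add the zero function $\|A\mathbf 1\|_1-\|A(w-\mathbf 1)\|_1$ to $f$. Up to a known constant,

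$$M_0(y)=2\|y+\mathbf 1\|^2-\|A(y_--\mathbf 1)\|_1.$$

The model error is at most $\frac12\|y-\mathbf 1\|^2+2\sum_i(y_i)_-\le\|y-\mathbf 1\|^2$, so $q_0=4$ overestimates.

Put $d=y_--\mathbf 1$. Then $\|d\|\le\|y+\mathbf 1\|$, with equality for $y\le0$. Furthermore, $\|Ad\|_1=\max_\sigma\sigma^\top Ad$ over sign vectors $\sigma$. For fixed $\sigma$ the minimum of $2\|d\|^2-\sigma^\top Ad$ is $-\|A^\top\sigma\|^2/8$. It is attained at $d=A^\top\sigma/4$, which corresponds to $y=-\mathbf 1-d<0$.

Since $\|A^\top\sigma\|^2$ is four times the size of the cut defined by $\sigma$, the displayed function has minimum $-\frac12$ times the size of a maximum cut. □

## 5 Conclusion and Outlook

The convergence of successive piecewise linearization with the true descent algorithm does not extend from convex models to convex objectives. A termination proof for the inner loop on nonconvex models cannot change this, because in our counterexamples every inner solve already ends at a strict local minimizer.

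We have determined sharp limits for two remedies. Among conditions on the kink data, SKQ is necessary and sufficient for the stationarity of cluster points for all objectives. For arbitrary programs, a search radius $ct^p$ suffices when $1<p<2$ and fails when $p=2$.

Two questions remain open here. The first is to find the weakest qualification for convex objectives with nested absolute values, since Corollary 3.4 (iv) covers only $L=0$. The second is to design an inexpensive safeguard for the inner loop that crosses barriers of width $O(t^2)$ without certifying minimality on a whole ball.
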